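# Finding maximum correlations in data of bounded effective rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm for the most highly correlated pair among $p$ variables whose $n$ observations are Gaussian with an arbitrary unknown covariance. If the covariance has bounded effective rank, the algorithm computes $O(p)$ correlations and runs in time $O(np+p\log\log p)$, for every $n$. For effective rank $r$ it computes $O(p(r+r^2/\log p))$ correlations. We prove that this is optimal for $2\le r\le p^{1/5}$.

## 1 Introduction

Given $n$ observations of $p$ variables, exhaustive search finds the most highly correlated pair in time $O(np^2)$. Fillmore [1] used the correlations with one "bridge" variable to rule out pairs. He showed that an expected $\Theta(p)$ correlations remain to be computed when all the correlations are independent and uniform on $[-1,1]$, and he asked how dependence affects this count.

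Dependence cannot be avoided. Three independent uniform numbers fail to form a correlation matrix with positive probability. So the probability that the model of [1] describes any dataset tends to zero as $p$ grows. The algorithm of [1] also visits every pair, and therefore takes time $\Omega(p^2)$.

We prove the linear count for actual datasets and remove the quadratic time. Our variables are independent draws from $N(0,\Sigma)$ on $\mathbb R^n$. The only parameter is a bound $r$ on the *effective rank* $\operatorname{tr}\Sigma/\|\Sigma\|$. Thus the first principal component explains at least a $1/r$ fraction of the variance, and the rest of the spectrum is unrestricted. The case $\Sigma=I_3$ already gives correlations that are uniform on $[-1,1]$ and pairwise independent. For any fixed error probability and $2\le r\le p^{1/5}$, we show that

$$\Theta\!\left(p\left(r+\frac{r^2}{\log p}\right)\right)$$

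correlations are necessary and sufficient. For bounded $r$ and $n\ge\log\log p$, the running time is linear in the size of the input. Unlike the algorithm of [1], ours can err on a dataset. We show that an algorithm that never errs needs almost $p^2$ correlations, even when $r=2$.

The task is a closest-pair problem. It takes linear time in fixed dimension [2] and $O(p\log p)$ time in fixed doubling dimension [3], with constants exponential in the dimension. Our data can have rank $p$ and doubling dimension $\Theta(\log p)$. In the worst case, the Strong Exponential Time Hypothesis excludes time $p^{2-\Omega(1)}$ already in polylogarithmic dimension [4]. Subquadratic algorithms are known when the largest correlation is an outlier [5, 6]. For uniform random bits with $n=c\log p$, time $p^{2-\Omega(\log\log c/\log c)}$ suffices [7]. The closest model to ours is that of [8], which treats nearest-neighbor search in low-dimensional data with isotropic Gaussian noise, under a gap assumption. We know of no earlier linear bound in terms of effective rank, and we assume no gap.

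Our algorithm uses the hash functions of [9] and the Johnson–Lindenstrauss lemma [10]. Adapting the resolution of a hash table to the data appears in [11, 12], and grouping vectors by length appears in inner-product search [13]. The new point is that length helps even though correlation is scale-free. Whenever the best pair is expensive to find by hashing, both of its variables are unusually long, and long variables are rare enough to pay for the hashing.

We fix notation in §2, study an example in §3, and give the algorithm in §4. The upper bound is proved in §5 and the lower bound in §6.

## 2 Problem formulation and notation

The data $x_1,\dots,x_p\in\mathbb R^n$ are iid $N(0,\Sigma)$, where $\Sigma$ has rank at least 2 and effective rank at most $r$. The algorithm knows $r$ but not $\Sigma$. Put

$$u_i=x_i/\|x_i\|,\qquad \rho_{ij}=u_i^Tu_j,\qquad d_{ij}=\|u_i-u_j\|=\sqrt{2-2\rho_{ij}}.$$

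The *best pair* maximizes $\rho_{ij}$ over $i<j$, and $d_*$ is its distance.

A *pass* computes one inner product $x_i^Tx_j$ or $x_i^Tv$. Here the *bridge* $v$ is any vector chosen from earlier answers and random coins. After $p$ passes for the lengths, each correlation costs one pass. For running times, we charge unit cost for real arithmetic, floors, random samples and dictionary operations.

By invariance, the analysis may take $\Sigma$ diagonal with entries $1=\lambda_1\ge\lambda_2\ge\cdots$. We write $x_i=(g_i,\xi_i)$, where $g_i$ is the first coordinate, and $\ell=\log p$. The letters $C,c$ denote positive absolute constants that may change. All $o(1)$ terms are as $p\to\infty$, uniformly in $n,\Sigma,r$.

We use two elementary facts. Since $1+s\lambda\ge(1+s)^\lambda$ for $0\le\lambda\le1$ and $s>-1$,

$$E\,e^{-s\|x_1\|^2/2}=\prod_a(1+s\lambda_a)^{-1/2}\le(1+s)^{-\operatorname{tr}\Sigma/2}.\tag{1}$$

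Since projection onto a ball is 1-Lipschitz,

$$\left\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\right\|\le\frac{\|x-y\|}{\min(\|x\|,\|y\|)}.\tag{2}$$

## 3 Warm-up

Let $N=p^8$, $n=N+1$ and $\Sigma=\operatorname{diag}(1,1/N,\dots,1/N)$. This is one common factor plus noise, with effective rank 2. Write $x_i=(g_i,s_iz_i)$, with $z_i$ uniform on the unit sphere of $\mathbb R^N$. With probability $1-o(1)$, we have $g_i^2\le3\ell$, $s_i=1+O(1/p)$ and $|z_i^Tz_j|\le1/p$ for all $i\ne j$. Then

$$\rho_{ij}=\frac{g_i}{\sqrt{1+g_i^2}}\cdot\frac{g_j}{\sqrt{1+g_j^2}}+O(1/p).$$

So $d_*\ge c/\sqrt\ell$, and the largest correlations occur between the longest variables. The best pair is easy to guess, but it is hard to certify.

**Proposition 1.** *On these data, an algorithm that is correct on every dataset makes $\Omega(p^2/\sqrt{\log p})$ passes with probability $1-o(1)$.*

*Proof.* Fix the coins, and cut the algorithm off after $p^2$ passes. Let $V_i\subset\mathbb R^N$ be spanned by the $z_l$ with $l\neq i$ and by the last $N$ coordinates of the bridges. Given everything except $z_i$, this space is spanned by at most $2p^2$ directions, each chosen from the inner products of $z_i$ with earlier ones. By rotation invariance, $E\|P_{V_i}z_i\|^2\le2p^2/N$, where $P$ denotes orthogonal projection. So with probability $1-o(1)$, $\|P_{V_i}z_i\|\le1/p$ for all $i$.

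Suppose the algorithm stops, and $\{i,j\}$ is neither compared nor output. Rotate the component of $z_j$ orthogonal to $V_i\cap V_j$ until it points along that of $z_i$. This changes no answer and no other correlation. By (2), it makes $d_{ij}\le2|g_i-g_j|+O(1/p)$. If $|g_i-g_j|\le c/\sqrt\ell$ for small $c$, the output is now wrong. With probability $1-o(1)$, half of the $g_i$ lie in $[-1,1]$, so there are $\Omega(p^2/\sqrt\ell)$ such pairs. All but one must be compared. □

This applies in particular to the algorithm of [1].

## 4 The main algorithm

We start with a hashing subroutine. It uses $\Delta=\min(d_{12},d_{13},d_{23})$ as a rough scale.

**Algorithm 1.** The input is a list of points $v_i$, indexed by variables, and parameters $k,T,B$.

- (a) Draw independent standard Gaussian matrices $G_1,\dots,G_T$ with $k$ rows. Compute every $G_tv_i$.
- (b) For each $W_0\in\{2^{a/100}p\Delta: a=0,\dots,99\}$:
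  - (i) Draw independent uniform $b_1,\dots,b_T\in[0,W_0)^k$. A *collision at width $W$* is a triple $(t,i,j)$, $i<j$, with $\lfloor(G_tv_i+b_t)/W\rfloor=\lfloor(G_tv_j+b_t)/W\rfloor$.
  - (ii) Call the widths $W_0,W_0/2,W_0/4,\dots$ that are at least $\Delta/p^3$ *admissible*. Find by binary search the largest one with at most $B$ collisions, if there is one. Compute $\rho_{ij}$ for each of its collisions.

The grids for a given $W_0$ are nested. Hence $\rho_{ij}$ is computed whenever $\{i,j\}$ collides at some admissible width that has at most $B$ collisions.

For each table $t$, the collision probability is $\varphi(\|v_i-v_j\|/W)^k$. Here $\varphi(z)=E(1-z|g|)_+$ for a standard normal $g$. Let $\mu=E|g|=\sqrt{2/\pi}$. The function $\varphi$ decreases, and

$$1-\mu z\le\varphi(z)\le\min\{1-\mu z+z^2/4,\ 1/z\}.\tag{3}$$

The upper bounds follow from $(1-x)_+\le(1-x/2)^2$ and $\varphi(z)\le\Pr[|g|\le1/z]$. For all large $L$,

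$$\sup_{z>0}\,z\varphi(z)^L\le\frac{1.001}{e\mu L}.\tag{4}$$

Indeed, for $z\le0.001$ we have $\varphi(z)\le e^{-(\mu-0.00025)z}$, and for larger $z$ we have $z\varphi(z)^L\le\varphi(0.001)^{L-1}$.

The main algorithm uses large integers $C_0,C_1,C_2$ and a small $c_0>0$. They are absolute constants, fixed in §5 in the order $C_1,C_0,c_0,C_2$.

**Algorithm 2.**

- (1) Compute the lengths $\|x_i\|$ and $\Delta$.
- (2) Let $k=\lceil4C_0\min(r,c_0\ell)\rceil$. Draw a standard Gaussian $k\times n$ matrix $G$. Run Algorithm 1 on all the points $y_i=Gu_i/\sqrt k$, with this $k$, $T=\lceil e^k\rceil$ and $B=p$.
- (3) For $j=1,\dots,\lfloor\ell\rfloor$, select the $m=\lceil pe^{-j}\rceil$ longest variables. Run Algorithm 1 on their $u_i$, with $k=C_1j$, $T=\lceil e^{0.95j}\rceil$ and $B=mT$.
- (4) If $r>c_0\ell$, draw a standard Gaussian matrix $G$ with $\lceil C_2r^2/\ell\rceil$ rows. Compute $\rho_{ij}$ for the $p$ pairs with smallest $\|Gu_i-Gu_j\|$.
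- (5) Output the pair with the largest computed correlation.

## 5 Analysis of the main algorithm

**Theorem 1.** *Let $0<\delta<1$, and let $p$ and $r$ exceed constants depending only on $\delta$. For every $n$ and every $\Sigma$ of effective rank at most $r$, Algorithm 2 outputs the best pair with probability at least $1-\delta$. It always makes $O(p(r+r^2/\log p))$ passes. If $r\le c_0\log p$, it runs in time*

$$O(rnp)+2^{O(r)}p\log\log p.$$

A smaller $r$ can be replaced by the required constant, since $r$ is only an upper bound.

The costs follow from the description. Step (2) makes $O(rp)$ passes, because its hashing takes place in $\mathbb R^k$. Step (3) makes $O(\sum_j pje^{-0.05j})=O(p)$ passes, and step (4) makes $O(pr^2/\ell)$. Each binary search tries $O(\log\log p)$ widths and counts collisions from bucket sizes. The nested selections in step (3) take time $O(p)$.

We prove correctness by counting close pairs (Lemma 1), locating $d_*$ (Lemma 2), and combining these estimates with (4) (Lemma 3). These three lemmas assume $\operatorname{tr}\Sigma\le r\le c_0\ell$. Lemma 4 handles larger traces.

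**Definition 1.** Let $\varepsilon=10^{-5}$. For $b>0$, put

$$w(b)=\prod_{a\ge2}(1+b\lambda_a)^{-1/2},\qquad \kappa(b)=\sum_{a\ge2}\frac{b\lambda_a}{1+b\lambda_a}.$$

Define $\beta$ by $p^2w(\beta)=e^{r/2}$. Set $\kappa=\kappa(\beta)$ and $\theta=2/\sqrt\beta$.

The number $\theta$ will bound $d_*$, and $\kappa$ acts as the dimension of the data at that scale. We have

$$\tfrac12\le\kappa\le4\ell-r,\qquad w(b)\le w(\beta)(\beta/b)^{\kappa/2}\quad\text{for all }b>0.\tag{5}$$

To see this, note that $\sum_{a\ge2}\log(1+\beta\lambda_a)=4\ell-r$, and that this sum is at least $\kappa$. If $\beta\lambda_2\ge1$, then $\kappa\ge1/2$. Otherwise $\kappa$ is at least half of the sum. The last inequality holds because $t\mapsto\log w(e^t)$ is concave with derivative $-\kappa(e^t)/2$.

**Lemma 1.** *Let $K=e^{Cr+2\varepsilon\kappa}$, with $C$ large enough. For every $s>0$, the expected number of pairs with $d_{ij}\le s\theta$ is at most $Ks^\kappa$. The expected number of these with $\min(\|x_i\|^2,\|x_j\|^2)\le0.45\kappa$ is at most $Ks^\kappa e^{-\kappa/600}$.*

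*Proof.* Put $d=d_{12}$, $S=\|x_1\|^2+\|x_2\|^2$, $A=\min(\|x_1\|^2,\|x_2\|^2)$ and $H=A(S-A)/S$. Let

$$V_\psi=x_1\cos\psi-x_2\sin\psi,\qquad U_\psi=x_1\sin\psi+x_2\cos\psi.$$

When $(\cos\psi,\sin\psi)=(\|x_2\|,\|x_1\|)/\sqrt S$, we have $\|V_\psi\|^2=Hd^2$. Also, $\|V_\psi\|^2$ is a nonnegative quadratic form of trace $S$ in $(\cos\psi,\sin\psi)$. If $\psi_0$ minimizes it, then $\|V_\psi\|^2\le Hd^2+S(\psi-\psi_0)^2$. Integrating over $|\psi-\psi_0|\le((1+b)(1+S))^{-1/2}$ and using periodicity gives

$$\int_0^\pi e^{-b\|V_\psi\|^2/2}\,d\psi\ge\frac{e^{-bHd^2/2}}{\sqrt{(1+b)(1+S)}}.$$

For fixed $\psi$, the vectors $U_\psi,V_\psi$ are iid $N(0,\Sigma)$, and their squared lengths sum to $S$. Using $1+(b-1+\varepsilon)\lambda\ge(1+b\lambda)(1-(1-\varepsilon)\lambda)$ and (1),

$$E\,e^{(1-\varepsilon)S/2-b\|V_\psi\|^2/2}\le\varepsilon^{-r}(1+b)^{-1/2}w(b).$$

Since $e^{\varepsilon S/2}(1+S)^{-1/2}\ge\sqrt\varepsilon$, the two displays yield

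$$E\,e^{(1-2\varepsilon)S/2-bHd^2/2}\le\pi\varepsilon^{-r-1/2}w(b).$$

Take $b=(1-2\varepsilon)\alpha^2\beta/s^2$ with $\alpha\ge1$. If $d\le s\theta$, the exponent on the left is at least

$$(1-2\varepsilon)\left(\frac S2+\frac{2\alpha^2A^2}{S}-2\alpha^2A\right)\ge-2A\alpha(\alpha-1).$$

Markov's inequality and (5) give, for every $A_0>0$,

$$\Pr[d\le s\theta,\ A\le A_0]\le p^{-2}Ks^\kappa\,\alpha^{-\kappa}e^{2A_0\alpha(\alpha-1)}.$$

For the first claim, take $\alpha=1$ and let $A_0\to\infty$. For the second, take $A_0=0.45\kappa$ and $\alpha=1.035$, for which $0.9\alpha(\alpha-1)-\log\alpha<-1/600$. □

Next we show that the scale $\theta$ is attained. The constant factor in this bound matters for Lemma 3.

**Lemma 2.** $\Pr[d_*>(1+6\varepsilon)\theta]\le Ce^{-cr}$.

*Proof.* We may assume that $r$ is large. Put $h=\kappa+r$ and $R^2=(1-6\varepsilon)h/(2(1+\varepsilon)^2)$. Keep the variables with $R\le g_i\le(1+\varepsilon)R$. Their number $M$ is binomial with mean

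$$m_0\ge pe^{-(1-6\varepsilon)h/4}\ge e^{3\varepsilon h/2},$$

by (5). Given the kept indices, the points $\zeta_i=\xi_i/g_i$ are iid with some law $\nu$. By (2), $d_{ij}\le\|\zeta_i-\zeta_j\|$.

For two independent such points, let $D=\beta R^2\|\zeta-\zeta'\|^2/2$. Given their first coordinates $g,g'$, the variable $D$ has the law of $b\|\xi_1\|^2$, where

$$b=\beta R^2(g^{-2}+g'^{-2})/2\in[(1-2\varepsilon)\beta,\ \beta].$$

Hence $Ee^{-D/2}\ge w(\beta)$. Let $Q$ be the law with density $f=e^{-D/2}/Ee^{-D/2}$ with respect to $\nu\times\nu$.

Under this tilt and given $g,g'$, the variable $D$ is a sum of independent $\chi^2_1$ variables with weights $b\lambda_a/(1+b\lambda_a)$, $a\ge2$. Its mean lies in $[(1-2\varepsilon)\kappa,\kappa]$, and its variance is at most $2\kappa$. So the event $\mathcal E=\{|D-\kappa|\le3\varepsilon h\}$ has $Q(\mathcal E)\ge0.99$. On $\mathcal E$,

$$\|\zeta-\zeta'\|^2\le\frac{(1+3\varepsilon)(1+\varepsilon)^2}{1-6\varepsilon}\theta^2\le(1+6\varepsilon)^2\theta^2,$$

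and

$$f\le F:=p^2e^{-h/2+3\varepsilon h/2}\le m_0^2e^{-3\varepsilon h/2}.$$

It remains to show that some kept pair lies in $\mathcal E$. Let $f_1(\zeta)=\int f(\zeta,\zeta')\,d\nu(\zeta')$ and $\mathcal G=\{f_1\le10\sqrt F\}$. Since $E_Q[f_1(\zeta)f_1(\zeta')/f]=1$, we have $f_1(\zeta)f_1(\zeta')\le100F$ with $Q$-probability at least $0.98$. By symmetry, $Q(\zeta\in\mathcal G)\ge0.49$. The Gaussian kernel $f$ is positive semidefinite, so Cauchy–Schwarz gives $Q(\mathcal G\times\mathcal G)\ge0.49^2$. Thus $\mathcal E'=\mathcal E\cap(\mathcal G\times\mathcal G)$ has $Q(\mathcal E')\ge0.23$.

Let $Y$ be the sum of $f\mathbf 1_{\mathcal E'}$ over kept pairs. Given $M$, its mean is at least $0.23\binom M2$. Its variance is at most $M^2F+10M^3\sqrt F$, where the two terms come from equal pairs and from pairs sharing one index. We have $M\ge m_0/2$ except with probability $4/m_0$. Chebyshev's inequality now gives

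$$\Pr[Y=0]\le 4/m_0+C\big(F/m_0^2+\sqrt F/m_0\big)\le Ce^{-ch}.\qquad\square$$

**Lemma 3.** *Steps (2) and (3) compute the correlation of the best pair with probability at least $1-Ce^{-cr}-o(1)$.*

*Proof.* We first check that suitable widths are admissible. For small $c_0$ we have $K\le p$, so Lemma 1 gives $\Delta\ge\theta$ with probability $1-o(1)$. Let $\tau=\sum_{a\ge2}\lambda_a$. Then $\beta\tau\le w(\beta)^{-2}\le p^4$. Two of $g_1,g_2,g_3$ have the same sign, so (2) gives

$$\Delta\le2\max_{i\le3}\|\xi_i\|/|g_i|\le p\sqrt\tau\le p^3\theta$$

with probability $1-o(1)$. Every interval $[x,1.01x]\subset[\theta,p\theta]$ then contains an admissible width, which we choose as a function of the data. By Lemma 2, we may also discard the event $d_*>(1+6\varepsilon)\theta$.

*Case 1: $\kappa\le C_0r$.* Consider step (2), where $k\ge4\kappa$. Take an admissible $W\in[10\theta,11\theta]$. Given the data, $\|y_i-y_j\|^2/d_{ij}^2$ has law $\chi_k^2/k$. So the best pair has $\|y_i-y_j\|\le3\theta$ except with probability $e^{-ck}$. By (3), it then collides in each table with probability at least $e^{-k/2}$. It misses all the tables with probability at most $\exp(-e^{k/2})$.

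We have $\varphi(z)^k\le\min(1,z^{-2\kappa})$, and $E(\chi_k^2/k)^{-\kappa}\le C^k$ because $\kappa\le k/4$. By Lemma 1, the expected number of collisions is at most

$$T\cdot E\sum_{i<j}\min\{1,C^k(\theta/d_{ij})^{2\kappa}\}\le T\int_0^1K\sqrt{C^k/t}\,dt=2TKC^{k/2}.$$

This is at most $\sqrt p$ if $c_0$ is small in terms of $C_0$. So the budget $B=p$ is exceeded with probability $o(1)$.

*Case 2: $\kappa>C_0r$.* Consider step (3) at level $j=\lfloor0.22\kappa\rfloor$, which lies in $[1,\ell]$ by (5). By Lemma 1 with $s=1+6\varepsilon$, both variables of the best pair have squared length above $0.45\kappa$, except with probability $e^{Cr-\kappa/1000}$. By (1) with $s=-0.99$, the expected number of variables this long is at most $p10^re^{-0.22275\kappa}$. So all of them are among the $m$ longest, except with probability $10^re^{-\kappa/400}$.

Let $L=2k/\kappa$. It lies in $[0.4C_1,0.44C_1]$, and so is as large as we wish. Take an admissible $W$ with $0.97\le W/(e\mu L\theta)\le0.98$. By (3), the best pair collides in each table with probability at least

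$$\left(1-\frac{1+6\varepsilon}{0.97eL}\right)^{L\kappa/2}\ge e^{-0.2\kappa}.$$

Since $T\ge e^{0.209\kappa-1}$, it misses all the tables with probability at most $\exp(-e^{0.009\kappa-1})$.

By (4), a pair at distance $d$ collides in a table with probability at most $(0.981\,\theta/d)^{\kappa/2}$. Fewer than $m^2$ pairs are selected, so Lemma 1 gives

$$E\sum_{\text{selected pairs}}(\theta/d)^{\kappa/2}\le\int_0^\infty\min(m^2,Kt^{-2})\,dt=2m\sqrt K.$$

The budget $B=mT$ is therefore exceeded with probability at most $2\sqrt K\,(0.981)^{\kappa/2}\le e^{Cr-\kappa/200}$. The constants $C$ here do not depend on $C_0$. For large $C_0$, each failure probability in this case is at most $e^{-r}$. □

We now turn to large traces.

**Lemma 4.** *There is an absolute constant $0<c_1\le c_0$ with the following property. If $c_0\ell\le\operatorname{tr}\Sigma\le r$ and $\eta=c_1\ell/r$, then with probability $1-o(1)$ at most $p$ pairs have $d_{ij}^2\le(1+\eta)d_*^2$.*

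*Proof.* It suffices to treat $r=\operatorname{tr}\Sigma$. Put $v=\|\Sigma\|_F+\sqrt\ell$. Call $x=(g,\xi)$ *typical* if

$$r/A\le\|x\|^2\le Ar,\qquad\|\Sigma^{1/2}x\|\le3v,\qquad|g|\le3\sqrt\ell.$$

For a large constant $A$, this fails with probability $O(p^{-4})$. The upper bounds follow from Gaussian concentration, and the lower bound from (1) with $s=A$. So with probability $1-o(1)$, all the variables are typical.

Put $\gamma=1/(324A^4)$. The law of $\rho_{12}$ has no atoms, so we can choose $t$ with $\Pr[\rho_{12}\ge t]=p^{-1-\gamma}$. We claim that $\max\rho_{ij}\ge t$ with probability $1-o(1)$.

With probability $1-o(1)$, some $i\le p/2$ has $|g_i|\ge\sqrt\ell$. Likewise, by the Paley–Zygmund inequality, some $i\le p/2$ has $\|\Sigma^{1/2}x_i\|^2\ge\|\Sigma\|_F^2/2$. One of these two has $\|\Sigma^{1/2}x_i\|\ge v/3$. Given the first half of the data, its inner products with the second half are iid centered normal with standard deviation at least $v/3$. With probability $1-o(1)$, one of them exceeds $v\sqrt\ell/3$. This proves the claim if $t\le t_0:=v\sqrt\ell/(3Ar)$.

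Suppose that $t>t_0$. Given a typical $x_1$, the probability that $x_2$ is typical and $\rho_{12}\ge t$ is at most

$$\Pr[x_1^Tx_2\ge t_0r/A\mid x_1]\le\exp\left(-\frac{(t_0r/A)^2}{18v^2}\right)=p^{-2\gamma}.$$

So the number $Y$ of typical pairs with $\rho_{ij}\ge t$ has $EY\ge p^{1-\gamma}/3$ and $\operatorname{Var}Y\le(1+2p^{1-2\gamma})EY$. Chebyshev's inequality proves the claim.

Now define $\Phi(x)=(|g|+\sqrt\eta\,\|x\|,\ \xi)$. We obtain $\Phi(x)/\|x\|$ from $x/\|x\|$ by taking the absolute value of the first coordinate and adding $\sqrt\eta$ to it. These operations increase no distance, and they make the length at least $\sqrt{1+\eta}$. By (2), applying $\Phi$ to the data divides every $d_{ij}^2$ by at least $1+\eta$.

For fixed $\xi$, the map $g\mapsto g+\sqrt\eta\,\|x\|$ has derivative at least 1 on $g\ge0$. It moves a typical point by at most $D=\sqrt{c_1A\ell}$. This lowers the normal density by a factor of at most $e^{3\sqrt\ell D+D^2/2}$, which is at most $p^{\gamma/4}$ for small $c_1$. A change of variables gives, for every measurable set $\mathcal B$,

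$$\Pr[x\text{ typical},\ \Phi(x)\in\mathcal B]\le2p^{\gamma/4}\Pr[x\in\mathcal B].$$

Apply this to both variables of a pair. The probability that both are typical and $d_{12}^2\le(1+\eta)(2-2t)$ is at most $4p^{\gamma/2}p^{-1-\gamma}$. The expected number of such pairs is therefore $o(p)$. The lemma follows from Markov's inequality and the claim. □

*Proof of Theorem 1.* If $\operatorname{tr}\Sigma\le c_0\ell$, apply Lemma 3 with $\min(r,c_0\ell)$ in place of $r$. Otherwise step (4) runs, with at least $C_2c_1^2\ell/\eta^2$ rows. For large $C_2$, the chi-squared tail bound shows that, with probability $1-o(1)$, it preserves all squared distances within $1\pm\eta/3$, up to a common factor. Any pair ranked ahead of the best pair then has $d_{ij}^2\le(1+\eta)d_*^2$. By Lemma 4, the best pair is among the $p$ pairs examined. □

## 6 Optimality of the main algorithm

**Theorem 2.** *Fix $0<\delta<1$. For large $p$ and $2\le r\le p^{1/5}$, there is a $\Sigma$ of effective rank at most $r$ with the following property. Every algorithm that finds the best pair with probability at least $1-\delta$ needs $\Omega_\delta(p(r+r^2/\log p))$ passes, even if it knows $\Sigma$.*

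We use an inequality of Barthe, Cordero-Erausquin and Maurey [14]; see also [15, §3.1]. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^N$. Suppose subspaces $U_i$ and weights $a_i\ge0$ satisfy $\sum a_iP_{U_i}=I$. If each $f_i\ge0$ depends only on $P_{U_i}z$, then

$$\int\prod_i f_i^{a_i/2}\,d\sigma\le\prod_i\left(\int f_i\,d\sigma\right)^{a_i/2}.$$

Let $\mathrm{KL}$ denote relative entropy. Take $f_i$ to be the marginal densities of a law $\nu$ with respect to $\sigma$. Jensen's inequality then gives

$$\sum_ia_i\,\mathrm{KL}(P_{U_i}\nu\,\|\,P_{U_i}\sigma)\le2\,\mathrm{KL}(\nu\,\|\,\sigma).\tag{6}$$

Let $z_1,\dots,z_p$ be iid with law $\sigma$, and fix thresholds $t_{ij}=t_{ji}$. Call a pair *high* if $z_i^Tz_j\ge t_{ij}$, and let $q_{ij}$ be the probability of this event. Let $H_j$ count the high pairs containing $j$, and put $q_j=EH_j$.

**Lemma 5.** *Suppose $2\le N\le p^{2/5}$, $0\le k\le N/4$, and $p^{-2.01}\le q_{ij}\le p^{-1.99}$ for all pairs. An observer knows every $z_i$ with $i\ne j$ and makes $k$ adaptive linear measurements of $z_j$. For every event $\mathcal A$ determined by the observer's view,*

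$$E[H_j\mathbf 1_{\mathcal A}]\le q_j\big(\Pr[\mathcal A]+100k/N+o(1)\big).$$

*Proof.* Let $\hat H$ be the conditional expectation of $H_j$ given the view. Then

$$E[H_j\mathbf 1_{\mathcal A}]=q_j-E[\hat H\mathbf 1_{\mathcal A^c}]\le q_j\Pr[\mathcal A]+E(q_j-\hat H)_+.$$

If $k=0$, then $\hat H=q_j$. Otherwise we may assume that the measured directions are orthonormal. Let $U$ be their span, and put $y=P_Uz_j$. By rotation invariance, $\|y\|$ has the same law as it would for a fixed $U$. Given the view, $z_j$ is uniform among the unit vectors with projection $y$.

For $z'$ uniform on this set, define $f_{U,y}(z,t)=\Pr[z^Tz'\ge t]$. Then $\hat H=\sum_{i\ne j}f_{U,y}(z_i,t_{ij})$. For every $U$ and $y$, we have $\int f_{U,y}(z,t_{ij})\,d\sigma(z)=q_{ij}$. Put $M=p^{-1.94}$ and $\bar f=\min(f,M)$. Then $(q_j-\hat H)_+$ is at most

$$\sum_{i\ne j}\int(f_{U,y}(z,t_{ij})-M)_+\,d\sigma+\sup_{U,y}\left|\sum_{i\ne j}\left(\bar f_{U,y}(z_i,t_{ij})-\int\bar f_{U,y}(z,t_{ij})\,d\sigma\right)\right|.\tag{7}$$

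The first sum depends only on $\|y\|$, so we may compute its expectation with $U$ fixed. Let $(z,z')$ be a uniform pair conditioned on $z^Tz'\ge t_{ij}$. The density of $(z,P_Uz')$ with respect to the product of its marginals is $R=f_{U,P_Uz'}(z,t_{ij})/q_{ij}$. It depends on $z$ only through $P_Uz$. In terms of mutual information,

$$E\log R=I(P_Uz;P_Uz')\le I(P_Uz;z')\le\frac{2k}{N}\log\frac1{q_{ij}}.$$

For the last step, apply (6) to the law of $z$ given $z'$, whose relative entropy is $\log(1/q_{ij})$. Use all the coordinate subspaces of dimension $k$ with equal weights, and average over $z'$.

The negative part of $\log R$ has expectation at most 1, and $M/q_{ij}\ge p^{0.05}$. So the $i$th term of the first sum has expectation at most

$$q_{ij}\Pr[R>p^{0.05}]\le q_{ij}\,\frac{4.02\,\ell k/N+1}{0.05\,\ell}\le q_{ij}\big(100k/N+o(1)\big).$$

For the second term of (7), write $\bar f=\int_0^M\mathbf 1[f>s]\,ds$. For $0<s<1/2$, the set $\{(z,t):f_{U,y}(z,t)>s\}$ has the form

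$$\{t\le y^Tz\}\cup\{(t-y^Tz)^2<a^2\|z-P_Uz\|^2\}$$

for some $a$. Unions of two sets defined by quadratic inequalities in $N+1$ variables form a class of VC dimension $O(N^2)$. We apply symmetrization and Sauer's lemma (e.g., [16]), which need only that the points $(z_i,t_{ij})$ are independent. They bound the expected supremum by $O(MN\sqrt{p\ell})=O(p^{-1.04}\sqrt\ell)=o(q_j)$. □

*Proof of Theorem 2.* Let $C_3$ be a large absolute constant. We use one of two covariances.

- If $r<C_3\ell$, take $N=\lfloor r\rfloor$ and $\Sigma=I_N$. Write $x_i=s_iz_i$, and for this proof set $g_i=0$.
- Otherwise take $N=\lfloor r^2/(C_3\ell)\rfloor\ge r-1$. Let $\Sigma$ have one eigenvalue 1 and $N$ eigenvalues $(r-1)/N$. Write $x_i=(g_i,s_iz_i)$.

In both cases $N=\Omega(r+r^2/\ell)$ and $N\le p^{2/5}$. Reveal all the $g_i$ and $s_i$ for free, and condition on them. The $z_i$ remain iid with law $\sigma$.

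Let $\Psi(s)=\Pr[z_1^Tz_2\ge s]$. Choose $t$ with $\Psi(t)=\Lambda/p^2$, where $\Lambda=6/(1-\delta)$. Set

$$t_{ij}=\frac{t\|x_i\|\|x_j\|-g_ig_j}{s_is_j},$$

so that a pair is high exactly when $\rho_{ij}\ge t$. Put $\omega_i=e^{g_i^2/1000}$. We claim that, with probability $1-o(1)$, all $g_i^2\le3\ell$ and

$$\frac{\Lambda}{p^2\omega_i\omega_j}\le q_{ij}\le\frac{\Lambda\omega_i\omega_j}{p^2}.\tag{8}$$

Only the second case needs an argument. With probability $1-o(1)$, all $g_i^2\le3\ell$ and all $s_i^2\ge r/2$. Then

$$|t_{ij}-t|\le\frac{2(g_i^2+g_j^2)}{r}\le\frac{2(g_i^2+g_j^2)}{\sqrt{C_3N\ell}}.$$

The cap bound $\Psi(t)\le e^{-Nt^2/2}$ gives $0<t\le2\sqrt{\ell/N}$. Hence $|t_{ij}|\le3\sqrt{\ell/N}\le1/4$. The density $-\Psi'(s)$ is proportional to $(1-s^2)^{(N-3)/2}$. For $|s|\le3\sqrt{\ell/N}$, it changes by a bounded factor on $[s,s+(N\ell)^{-1/2}]$. So $|\Psi'|/\Psi\le C\sqrt{N\ell}$ in this range, and (8) follows for large $C_3$.

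Since $\omega_i\le p^{0.003}$, the hypothesis of Lemma 5 on $q_{ij}$ holds. By the law of large numbers, we may also assume $\sum\omega_i^2\le2p$ and $\sum1/\omega_i\ge0.9p$. Consequently

$$\sum_{i<j}q_{ij}\ge\Lambda/3,\qquad q_j\le2\Lambda\omega_j/p,\qquad\sum_jq_j\le4\Lambda.$$

By rotation invariance, the events that pairs are high are pairwise independent. So a high pair exists except with probability $3/\Lambda$.

Let $a>0$ be a small constant and $k=\lfloor aN\rfloor$. Consider an algorithm that makes at most $a^2Np$ passes, and fix its coins. *Mark* $j$ if it takes part in more than $k$ passes or belongs to the output. At most $2ap+2$ indices are marked. By Cauchy–Schwarz, their $q_j$ sum to at most $4\Lambda\sqrt a+o(1)$.

The observer of Lemma 5 can decide whether $j$ is marked. It simulates the algorithm until the algorithm stops or requests a $(k+1)$st pass involving $j$. If a high pair exists and the output is correct, some marked $j$ has $H_j\ge1$. Summing Lemma 5 over $j$, the success probability is at most

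$$3/\Lambda+4\Lambda\sqrt a+400\Lambda a+o(1).$$

This is less than $1-\delta$ when $a$ is small and $p$ is large. □

## 7 Discussion and future work

For Gaussian data of bounded effective rank, a linear number of correlations suffices, whatever the number of observations. The optimal cost per variable grows linearly in $r$ up to $r\approx\log p$ and quadratically after that.

Several questions remain. First, our constants are very large, and we make no claim about practical speed. Second, the proof uses Gaussian tails, and step (3) uses the lengths of the raw variables. We do not know whether the $O(p)$ bound survives if the variables are standardized first. Third, Theorem 2 stops at $r=p^{1/5}$, although Theorem 1 beats exhaustive search for all $r=o(\sqrt{p\log p})$. Finally, step (4) saves passes but still visits every pair, so for $r>c_0\log p$ we do not improve the running time of [7].
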